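\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[left=1in, right=1in, top=1in, bottom=1in]{geometry}
\usepackage{cite}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\essup}{ess\,sup}

\begin{document}
\title{Conditional R\'enyi entropy, conditional information content\\
and R\'enyi capacities under log-concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arimoto's conditional R\'enyi entropy is a multiple of the logarithm of a mixed norm.
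The mixed norms of a log-concave function are shown to obey a reverse H\"older inequality,
and this and H\"older's inequality are shown to be the only constraints on them to leading
order in the dimension. It follows that the successive conditional information contents of
the coordinates of a log-concave random vector have covariance matrix at most the identity,
with equality for independent exponentials. They also satisfy a dimension-free
transport-entropy inequality. For jointly log-concave pairs, we obtain sharp bounds on the
conditional varentropy and on the gaps between conditional R\'enyi entropies that do not involve
the dimension of the side information. For such pairs we also compare Shannon's mutual information
with those of Lapidoth-Pfister and Augustin-Csisz\'ar (orders above $1/2$) and of Sibson
(orders between $1/2$ and $2$). For a linear channel with log-concave noise and inputs in a convex
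body in $\R^n$, the R\'enyi capacities of orders $\alpha$ and $\infty$ differ by at most
$n\log\alpha/(\alpha-1)$ in every output dimension, and this is sharp.
\end{abstract}

\section{Introduction}

The R\'enyi entropies of a general density can be arbitrarily far from one another, and its
information content $-\log f(X)$ can fluctuate on any scale. Log-concavity rules out both.
Bobkov and Madiman \cite{BM11a} discovered that the information content of a log-concave vector
in $\R^n$ concentrates at scale $\sqrt n$, however dependent the coordinates may be. Nguyen
\cite{Ngu14} and Wang \cite{Wan14} proved the sharp varentropy bound
\begin{equation}\label{eq:known}
\Var(-\log f(X))\le n,
\end{equation}
and Fradelizi, Madiman and Wang \cite{FMW16} obtained the sharp exponential moments.
Correspondingly, the R\'enyi entropies of $X$ are never further apart than those of $n$
independent exponentials (see \cite{BM11b, FMW16, FLM20}).

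Most operational quantities in information theory involve conditioning, and there much less has
been known. Aishwarya and Madiman \cite{AM20} developed Arimoto's conditional R\'enyi entropy
\cite{Ari77} on abstract alphabets, and used it to relate the competing R\'enyi mutual
informations and capacities of a given order. Their comparison between different orders and their
chain rule are one-sided, as they must be in that generality. For discrete alphabets, two-sided
comparisons between orders are given in \cite{SI17}. For a log-concave pair
$(X,Y)\in\R^n\times\R^m$, Hsieh and Cevher \cite[Corollary 7]{HC18} obtained concentration of the
conditional information content by writing it as a difference of unconditional ones. Any bound
found in this way grows with $m$. This is a serious loss when $X$ is a parameter and $Y$ a large
sample, or when $X$ is one symbol and $Y$ its past. Nor is it enough to apply \eqref{eq:known} to
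each conditional distribution, since this says nothing about how the entropy of $X$ given $Y=y$
varies with $y$.

We show that jointly log-concave side information costs nothing at all, and that
\eqref{eq:known} is one instance of a matrix inequality. If $(X_1,\dots,X_N)$ is log-concave in
$\R^N$ and $\imath_j=-\log f(X_j\vert X_1,\dots,X_{j-1})$, then
\begin{equation}\label{eq:intro}
\Cov(\imath_1,\dots,\imath_N)\le \mathrm{Id}
\end{equation}
as quadratic forms. Testing on the vector of ones gives \eqref{eq:known}. Testing on the indicator
of the last $n$ coordinates shows that the conditional varentropy of $X$ given $Y$ is at most $n$,
for every $m$. For the uniform distribution on a simplex, \eqref{eq:intro} is a form of Hardy's
inequality with its sharp constant. Behind \eqref{eq:intro} is a concavity property of mixed norms,
which we show to be a complete description of the mixed norms of log-concave functions in high
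dimensions. It also gives sharp relations between R\'enyi capacities of different orders. For
example, in linear regression with known log-concave noise and a convex body of parameters in $\R^n$,
the minimax regret exceeds the minimax redundancy by at most $n$ nats, for every design and sample size.

The closest earlier result to \eqref{eq:intro} that we know is due to Klartag and Kolesnikov
\cite{KK15}. They proved a Poincar\'e inequality with constant $4$ for the logarithms of the
eigenvalues of the Jacobian of the Brenier map between two log-concave measures. The $-\imath_j$ are
the corresponding quantities for Knothe's map onto a cube, so their theorem suggests
\eqref{eq:intro} with $4\,\mathrm{Id}$ on the right. We obtain the optimal constant, and also a
transport-entropy inequality that strengthens the Poincar\'e inequality for $(\imath_1,\dots,\imath_N)$.

The plan of the paper is as follows. Section~\ref{sec:defn} contains the definitions.
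Section~\ref{sec:mixed} proves the concavity theorem for mixed norms and its converse.
Section~\ref{sec:fluct} treats the fluctuations of conditional information content, and
Section~\ref{sec:pty} gives the comparison of orders and a two-sided chain rule for conditional
R\'enyi entropy. The $\alpha$-mutual informations are compared with Shannon's in
Section~\ref{sec:mi}, and capacities are the subject of Section~\ref{sec:cc}.

\section{Definition of mixed norms and conditional information}\label{sec:defn}

All densities are with respect to Lebesgue measure, and logarithms are natural. We call
$F:\R^N\to[0,\infty)$ log-concave if $\log F$ is concave and $0<\int F<\infty$. A random vector is
log-concave if it has a log-concave density. We split points into blocks,
$x=(x_1,\dots,x_k)\in\R^{n_1}\times\dots\times\R^{n_k}$.

\begin{Definition}
Let $F\ge 0$ be measurable and $t\in[0,\infty)^k$. The mixed norm $\Vert F\Vert_{[t]}$ is obtained
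by taking the $L^{1/t_k}$ norm in $x_k$, then the $L^{1/t_{k-1}}$ norm in $x_{k-1}$, and so on down
to $x_1$. Exponents $1/t_j$ below $1$ are allowed. We write $\Phi_F(t)=\log\Vert F\Vert_{[t]}$.
\end{Definition}

H\"older's inequality, applied one block at a time (see \cite{BP61}), and homogeneity give
\begin{equation}\label{eq:holder}
\Vert FG\Vert_{[t+t']}\le\Vert F\Vert_{[t]}\Vert G\Vert_{[t']},\qquad
\Vert F^\lambda\Vert_{[\lambda t]}=\Vert F\Vert_{[t]}^\lambda\quad(\lambda>0).
\end{equation}
In particular $\Phi_F$ is convex. A log-concave $F$ is bounded below by a positive constant on some
cube and above by $Ce^{-c(|x_1|+\dots+|x_k|)}$ for some $C,c>0$. Hence $\Phi_F$ is finite, and so is
every partial integral that occurs in its definition.

\begin{Definition}[\cite{Ari77, AM20}]
Let $(X,Y)\in\R^n\times\R^m$ have density $F$. The conditional R\'enyi entropy of order
$\alpha\in(0,1)\cup(1,\infty)$ is
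\[
h_\alpha(X\vert Y)=\frac{\alpha}{1-\alpha}\log\int\Big(\int F(x,y)^\alpha\d x\Big)^{1/\alpha}\d y .
\]
We let $h_1(X\vert Y)=h(X\vert Y)$ be Shannon's conditional entropy, and
$h_\infty(X\vert Y)=-\log\int\essup_xF(x,y)\d y$. When $Y$ is absent or independent of $X$, these
reduce to the R\'enyi entropies $h_\alpha(X)$.
\end{Definition}

We write $\Phi_{YX}$ for $\Phi_F$ when $y$ is the first block and $x$ the second, and $\Phi_{XY}$
for the opposite order. With $t=1/\alpha$,
\begin{equation}\label{eq:dict}
\Phi_{YX}(1,t)=(t-1)h_\alpha(X\vert Y),\quad
\Phi_{YX}(t,1)=(t-1)h_\alpha(Y),\quad
\Phi_{YX}(t,t)=(t-1)h_\alpha(X,Y).
\end{equation}

\begin{Definition}
Let $X=(X_1,\dots,X_k)$ have density $f$. Let $f_j(x)=f_j(x_j\vert x_1,\dots,x_{j-1})$ be a Borel
version of the conditional density of $X_j$, chosen to be a probability density in $x_j$ for all
values of the earlier blocks. The conditional information contents are $\imath_j(x)=-\log f_j(x)$,
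and $\imath=(\imath_1,\dots,\imath_k)$ is the information vector. When no argument is shown, they
are evaluated at $X$. We put $h_j=\E\,\imath_j=h(X_j\vert X_1,\dots,X_{j-1})$.
\end{Definition}

For pairs we use the self-explanatory notation $\imath(X)$, $\imath(X\vert Y)$ and $\imath(X,Y)$.
Three functions will recur:
\[
B(u)=(1+u)\log(1+u)-u,\qquad
\kappa(\alpha)=\frac{\log\alpha}{\alpha-1},\qquad
\delta(\alpha)=\frac{\alpha\log\alpha-(1+\alpha)\log\frac{1+\alpha}{2}}{|\alpha-1|},
\]
with $\kappa(1)=1$, $\kappa(\infty)=0$ and $\delta(1)=0$. Here $\kappa(\alpha)$ is the R\'enyi
entropy of the standard exponential distribution. We have $\delta(1/\alpha)=\delta(\alpha)$, and
$0\le\delta\le\log 2$ by convexity of the numerator.

\section{Mixed norms of log-concave functions}\label{sec:mixed}

For a product of standard exponential densities, $\Phi_F(t)=\sum_jn_jt_j\log t_j$. No log-concave
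function has a more convex $\Phi_F$.

\begin{Theorem}\label{thm:main}
If $F$ is log-concave on $\R^{n_1}\times\dots\times\R^{n_k}$, then
\[
t\longmapsto\Phi_F(t)-\sum_{j=1}^kn_jt_j\log t_j
\]
is concave on $(0,\infty)^k$.
\end{Theorem}

For $k=1$ this is equivalent to the log-concavity of $p\mapsto p^n\int F^p$, which belongs to the
reverse Lyapunov inequalities of Borell \cite{Bor73} and is proved in \cite{FMW16} by rescaling and
applying Pr\'ekopa's theorem. We use a rescaling as well. The new point is that, in the variable
$t=1/p$, concavity holds \emph{jointly} in the exponent and in all the remaining variables, so the
step can be repeated. Recall the Pr\'ekopa-Leindler inequality \cite{Pre73}: if $w\in(0,1)$ and
measurable $\phi,\phi_0,\phi_1\ge0$ satisfy
$\phi((1-w)z_0+wz_1)\ge\phi_0(z_0)^{1-w}\phi_1(z_1)^w$ for all $z_0,z_1\in\R^n$, then
$\int\phi\ge(\int\phi_0)^{1-w}(\int\phi_1)^w$.

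\begin{proof}
Let $\Theta$ be a convex set and $u:\Theta\times\R^n\to[-\infty,\infty)$ a concave function. Put
\[
v(\theta,t)=t\log\int_{\R^n}e^{u(\theta,x)/t}\d x-nt\log t
=t\log\int_{\R^n}e^{u(\theta,tz)/t}\d z ,
\]
and suppose that $v<\infty$. We claim that $v$ is concave on $\Theta\times(0,\infty)$.

Let $(\theta,t)=(1-\lambda)(\theta_0,t_0)+\lambda(\theta_1,t_1)$ with $\lambda\in(0,1)$. Set
$w=\lambda t_1/t$, so that $1-w=(1-\lambda)t_0/t$. Define $\phi(z)=e^{u(\theta,tz)/t}$ and
$\phi_i(z)=e^{u(\theta_i,t_iz)/t_i}$. If $z=(1-w)z_0+wz_1$, then
$tz=(1-\lambda)t_0z_0+\lambda t_1z_1$, and so
\[
\log\phi(z)\ge\frac{(1-\lambda)u(\theta_0,t_0z_0)+\lambda u(\theta_1,t_1z_1)}{t}
=(1-w)\log\phi_0(z_0)+w\log\phi_1(z_1).
\]
The Pr\'ekopa-Leindler inequality now gives
\[
\frac{v(\theta,t)}{t}\ge(1-w)\frac{v(\theta_0,t_0)}{t_0}+w\,\frac{v(\theta_1,t_1)}{t_1}
=\frac{(1-\lambda)v(\theta_0,t_0)+\lambda v(\theta_1,t_1)}{t},
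\]
which proves the claim.

Next let $u_k=\log F$, and for $j=k,\dots,1$ define
\[
u_{j-1}(x_1,\dots,x_{j-1},t_j,\dots,t_k)
=t_j\log\int e^{u_j(x_1,\dots,x_j,t_{j+1},\dots,t_k)/t_j}\d x_j-n_jt_j\log t_j .
\]
If $u_j$ is concave in all its arguments, then so is $u_{j-1}$, by the claim with
$\theta=(x_1,\dots,x_{j-1},t_{j+1},\dots,t_k)$. Terms that do not depend on $x_j$ pass through the
operation $t_j\log\int e^{(\cdot)/t_j}\d x_j$ unchanged. Therefore
$u_0(t)=\Phi_F(t)-\sum_jn_jt_j\log t_j$, and this function is concave.
\end{proof}

To leading order in the dimension, there is no further restriction.

\begin{Theorem}\label{thm:converse}
Fix $n_1,\dots,n_k$. For $\Phi:(0,\infty)^k\to\R$ the following are equivalent.
\begin{enumerate}
\item $\Phi$ is convex and $\Phi(t)-\sum_jn_jt_j\log t_j$ is concave.
\item There are log-concave functions $F_r$ on $\R^{rn_1}\times\dots\times\R^{rn_k}$,
$r=1,2,\dots$, such that $\Phi_{F_r}/r\to\Phi$ pointwise.
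\end{enumerate}
In that case the $F_r$ can be chosen so that
$0\le\Phi_{F_r}(t)-r\Phi(t)\le\sum_jt_j\big(1+\frac12\log(rn_j)\big)$ for all $t$.
\end{Theorem}

\begin{proof}
The second statement implies the first by \eqref{eq:holder} and Theorem~\ref{thm:main}. Assume the
first, and put $G(t)=\Phi(t)-\sum_jn_jt_j\log t_j$. Let $\mathcal A$ be the set of
$(c,\gamma)\in\R^k\times\R$ such that $G(t)\le\gamma-\langle c,t\rangle$ for all $t$. Since $G$ is
concave, at each $t$ some pair in $\mathcal A$ gives equality. For $s\in[0,\infty)^k$ define
\[
V(s)=\sup_{(c,\gamma)\in\mathcal A}\Big\{\sum_jn_je^{c_j/n_j-1}s_j-\gamma\Big\}\in(-\infty,\infty].
\]
This function is convex and nondecreasing in each variable. Hence
\[
F_r(x)=\exp\big(-rV(2\Vert x_1\Vert_\infty,\dots,2\Vert x_k\Vert_\infty)\big),\qquad x_j\in\R^{rn_j},
\]
has a concave logarithm. For $s_j>0$ we have
$n_je^{c_j/n_j-1}s_j=\max_{t_j>0}\{n_jt_j\log(s_j/t_j)+c_jt_j\}$. Exchanging the two suprema, we get
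\begin{equation}\label{eq:V}
V(s)=\sup_t\Big\{\sum_jn_jt_j\log s_j-\Phi(t)\Big\},\qquad s\in(0,\infty)^k .
\end{equation}

Fix $t$. Choose $s$ so that $(n_j\log s_j)_j$ is a subgradient of $\Phi$ at $t$. The supremum in
\eqref{eq:V} is then attained at $t$. On the product of the cubes $\{2\Vert x_j\Vert_\infty\le s_j\}$
we have $F_r\ge e^{-rV(s)}$, whence
\[
\Phi_{F_r}(t)\ge-rV(s)+r\sum_jn_jt_j\log s_j=r\Phi(t).
\]
For the upper bound, take $(c,\gamma)\in\mathcal A$ with $G(t)=\gamma-\langle c,t\rangle$, and write
$N_j=rn_j$. Then $F_r(x)\le e^{r\gamma}\prod_j\exp(-2N_je^{c_j/n_j-1}\Vert x_j\Vert_\infty)$. Since
$\int_{\R^N}e^{-2\ell\Vert x\Vert_\infty}\d x=N!/\ell^N$,
\[
\Phi_{F_r}(t)\le r\gamma+\sum_jt_j\Big(N_j\log t_j-rc_j+\log\frac{N_j!\,e^{N_j}}{N_j^{N_j}}\Big)
=r\Phi(t)+\sum_jt_j\log\frac{N_j!\,e^{N_j}}{N_j^{N_j}} .
\]
It remains to use $N!\le e\sqrt N\,(N/e)^N$. The two bounds also show that $0<\int F_r<\infty$.
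\end{proof}

\section{Fluctuations of conditional information}\label{sec:fluct}

\subsection{The covariance inequality}

\begin{Theorem}\label{thm:cov}
Let $X=(X_1,\dots,X_k)$ be log-concave, with $X_j\in\R^{n_j}$. Then for all $a\in\R^k$,
\begin{equation}\label{eq:cov}
\Var\Big(\sum_ja_j\imath_j\Big)\le\sum_jn_ja_j^2 ,
\end{equation}
with equality if the coordinates of $X$ are independent exponentials. Moreover, if
$\lambda=1-\max\{0,a_1,\dots,a_k\}$ is positive and $a_j>-\lambda$ for all $j$, then
\begin{equation}\label{eq:mgf}
\log\E\exp\Big(\sum_ja_j(\imath_j-h_j)\Big)\le\lambda\sum_jn_jB(a_j/\lambda).
\end{equation}
\end{Theorem}

\begin{proof}
Let $f$ be the density of $X$ and $\one=(1,\dots,1)$, so that $\Phi_f(\one)=0$. At $\one$, the
function $\Phi_f$ is touched from below by an affine function, by convexity, and from above by a
smooth function, by Theorem~\ref{thm:main}. It is therefore differentiable there. Call its gradient
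$\eta$. The concave function in Theorem~\ref{thm:main} lies below its tangent plane at $\one$, that is,
\begin{equation}\label{eq:tangent}
\Phi_f(\one+u)\le\sum_j\big(\eta_ju_j+n_jB(u_j)\big),\qquad u\in(-1,\infty)^k .
\end{equation}

Let $a,\lambda$ be as in \eqref{eq:mgf}, and put $t_j=1+a_j/\lambda>0$ and $e_j=1-\lambda-a_j\ge0$.
Then $\lambda t+e=\one$. Taking the norms in the order $x_k,\dots,x_1$ shows that
$\Vert\prod_jf_j^{e_j}\Vert_{[e]}=1$. Since $f=\prod_jf_j$ almost everywhere, \eqref{eq:holder} gives
\[
\E\,e^{\langle a,\imath\rangle}=\int f^\lambda\prod_jf_j^{e_j}
\le\Vert f^\lambda\Vert_{[\lambda t]}=e^{\lambda\Phi_f(t)} .
\]
Together with \eqref{eq:tangent}, this is \eqref{eq:mgf} with $\eta_j$ in place of $h_j$. In
particular, the moment generating function of $\imath$ is finite near the origin.

Now fix any $a\in\R^k$, apply this bound to $\varepsilon a$, and let $\varepsilon\to0$ from either
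side. As $B(u)=u^2/2+O(u^3)$, we obtain
\[
\varepsilon\,\E\langle a,\imath-\eta\rangle+\frac{\varepsilon^2}{2}\Var\langle a,\imath\rangle
\le\frac{\varepsilon^2}{2}\sum_jn_ja_j^2+O(|\varepsilon|^3).
\]
The first-order term shows that $\eta_j=h_j$, which completes the proof of \eqref{eq:mgf}. The
second-order term gives \eqref{eq:cov}. For independent exponentials, each $\imath_j$ is, up to a
constant, a sum of its own $n_j$ independent standard exponentials, so equality holds.
\end{proof}

From now on we use \eqref{eq:tangent} with $\eta_j=\partial_j\Phi_f(\one)=h_j$.

\begin{Remark}
Let $X$ be uniform on $\{x\in[0,\infty)^N:\sum_j x_j\le1\}$, with scalar blocks. Put $d_j=N-j+1$
and $s_j=1-X_1-\dots-X_j$. The variables $E_j=d_j\log(s_{j-1}/s_j)$ are independent standard
exponentials, and $\imath_j=E_j-\sum_{i\le j}E_i/d_i-\log d_j$. Thus \eqref{eq:cov} reads
\[
\sum_i\Big(a_i-\frac{a_i+\dots+a_N}{N-i+1}\Big)^2\le\sum_ia_i^2 .
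\]
This is the bound $\Vert\mathrm{Id}-C\Vert\le1$ for the Ces\`aro operator $C$ on $\ell^2$
\cite{BHS65}, which implies Hardy's inequality $\Vert C\Vert\le2$.
\end{Remark}

\subsection{Side information}

\begin{Corollary}\label{cor:side}
In the setting of Theorem~\ref{thm:cov}, let $S\subseteq\{1,\dots,k\}$ be nonempty, and put
$\xi=\sum_{j\in S}(\imath_j-h_j)$ and $n=\sum_{j\in S}n_j$. Then $\Var\xi\le n$, and for $u>0$,
\[
\prob(\xi\ge nu)\le e^{-n(u-\log(1+u))},\qquad \prob(\xi\le-nu)\le e^{-n(u-1+e^{-u})}.
\]
In particular, these bounds hold for $\xi=\imath(X\vert Y)-h(X\vert Y)$ whenever
$(X,Y)\in\R^n\times\R^m$ is log-concave, for every $m$.
\end{Corollary}

\begin{proof}
Take $a_j=s$ for $j\in S$ and $a_j=0$ otherwise. The variance bound is \eqref{eq:cov}. By
\eqref{eq:mgf}, $\log\E e^{s\xi}$ is at most $n(-s-\log(1-s))$ for $0<s<1$, and at most $nB(s)$ for
$-1<s<0$. Apply Markov's inequality with $s=u/(1+u)$ and with $s=e^{-u}-1$.
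\end{proof}

Taking for $S$ every second block covers causal conditioning, as in the definition of directed information.

\begin{Remark}
Both exponents are optimal as $n\to\infty$. The first is the large deviation rate for independent
exponentials. For the second, let $Y$ be Gamma distributed with shape $n+1$, and let $X$ be uniform
on $[0,Y]^n$. The joint density is $e^{-y}/n!$ on a convex cone, and $\imath(X\vert Y)=n\log Y$ has
lower tail $e^{-n(u-1+e^{-u})+o(n)}$. So the sub-Gaussian lower tail of the unconditional
information content \cite{FMW16} does not survive conditioning, although the bounds on the variance
and the upper tail do.
\end{Remark}

\subsection{A transport inequality}

Nonlinear functions of the information vector concentrate too. The next result has the form of
Talagrand's inequality for products of exponential measures \cite{Tal96}, but assumes no
independence. Its first step, \eqref{eq:jac} below, is a known estimate for Knothe's map
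\cite{Kno57} (see \cite{Tal96, CG17}), of which we include a proof that needs no smoothness.

\begin{Theorem}\label{thm:transport}
Let $P$ be a log-concave distribution on $\R^N$, with information vector $\imath$ for scalar
blocks. For every probability measure $Q$ there is a coupling of $X\sim P$ and $X'\sim Q$ such that
\[
\E\sum_{j=1}^N\log\cosh\Big(\frac{\imath_j(X')-\imath_j(X)}{2}\Big)\le D(Q\Vert P).
\]
\end{Theorem}

\begin{proof}
We may assume that $D=D(Q\Vert P)$ is finite. Let $f,q$ be the densities of $P,Q$, and $f_j,q_j$
their conditional densities. Define $T:(0,1)^N\to\R^N$ recursively by letting $T_j(u)$ be the
$u_j$-quantile of $q_j(\cdot\vert T_1(u),\dots,T_{j-1}(u))$, and define $S$ from $f$ in the same
way. Under the uniform measure on $(0,1)^N$, $X=S$ and $X'=T$ have laws $P$ and $Q$. Almost
everywhere, $\partial_jS_j=1/f_j(S)$ and $\partial_jT_j=1/q_j(T)$. Put
\[
\sigma_j=\log\frac{f_j(S)}{q_j(T)},\qquad \tau_j=\log\frac{f_j(T)}{q_j(T)},\qquad
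\omega(z)=e^z-1-z ,
\]
and note that $\imath_j(T)-\imath_j(S)=\sigma_j-\tau_j$.

For $\varepsilon\in(0,1)$ let $R=(1-\varepsilon)S+\varepsilon T$. The coordinate $R_j$ depends only
on $u_1,\dots,u_j$ and is nondecreasing in $u_j$. For nondecreasing $\rho$ and Borel $g\ge0$ one has
$\int_0^1g(\rho)\rho'\le\int_\R g$. Using this successively in $u_N,\dots,u_1$ gives
$\E f(R)\prod_j\partial_jR_j\le1$. Now $f(R)\ge f(S)^{1-\varepsilon}f(T)^\varepsilon$, and
\[
\partial_jR_j=(\partial_jS_j)^{1-\varepsilon}(\partial_jT_j)^\varepsilon e^{c_\varepsilon(\sigma_j)},
\qquad c_\varepsilon(z)=\log(1-\varepsilon+\varepsilon e^z)-\varepsilon z\ge0 .
\]
Hence $\E\big[(f(T)/q(T))^\varepsilon\exp\sum_jc_\varepsilon(\sigma_j)\big]\le1$, and Jensen's
inequality yields $\E\sum_jc_\varepsilon(\sigma_j)\le\varepsilon D$. Since
$c_\varepsilon/\varepsilon\to\omega$ as $\varepsilon\to0$, Fatou's lemma shows that
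\begin{equation}\label{eq:jac}
\E\sum_j\omega(\sigma_j)\le D .
\end{equation}
Conditioning on $T_1,\dots,T_{j-1}$ gives $\E e^{\tau_j}\le1$, while $\E\sum_j\tau_j=-D$. Thus
$\E\sum_j\omega(\tau_j)\le D$ as well. Finally, the inequality $y-1\ge\log y$ implies
\[
\frac{\omega(\sigma)+\omega(\tau)}{2}\ge\log\frac{e^\sigma+e^\tau}{2}-\frac{\sigma+\tau}{2}
=\log\cosh\frac{\sigma-\tau}{2}.
\]
Averaging the two bounds completes the proof.
\end{proof}

\begin{Corollary}
Let $X$ be log-concave in $\R^N$, with information vector $\imath$ for scalar blocks. For every
nonempty Borel set $A\subseteq\R^N$ and every $r>0$,
\[
\prob(\imath\in A)\;\prob\Big(\inf_{v\in A}\sum_j\log\cosh\frac{\imath_j-v_j}{4}\ge r\Big)\le e^{-2r}.
\]
\end{Corollary}

\begin{proof}
This is Marton's argument. Suppose that the two probabilities $p_0,p_1$ are positive. Conditioning
$X$ on the two events gives laws with divergences $-\log p_0$ and $-\log p_1$ from that of $X$.
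Couple both with $X$ as above, obtaining $X'$ and $X''$. By convexity of $\log\cosh$,
\[
r\le\E\sum_j\log\cosh\frac{\imath_j(X')-\imath_j(X'')}{4}\le-\tfrac12\log(p_0p_1). \qedhere
\]
\end{proof}

\begin{Remark}
The usual linearization (see \cite{BGL01}) turns Theorem~\ref{thm:transport} into the Poincar\'e
inequality $\Var g(\imath)\le4\,\E|\nabla g(\imath)|^2$. The constant $4$ is already optimal for one
exponential variable, so the cost in Theorem~\ref{thm:transport} cannot be multiplied by any factor
larger than $1$.
\end{Remark}

\section{Properties of conditional R\'enyi entropy}\label{sec:pty}

\subsection{Comparison of orders}

The conditional R\'enyi entropy is nonincreasing in its order \cite{AM20}. Under log-concavity it
decreases no faster than the R\'enyi entropy of $n$ independent exponentials.

\begin{Theorem}\label{thm:orders}
Let $(X,Y)\in\R^n\times\R^m$ be log-concave. For $0<\alpha\le\beta\le\infty$,
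\[
0\le h_\alpha(X\vert Y)-h_\beta(X\vert Y)\le n\big(\kappa(\alpha)-\kappa(\beta)\big).
\]
In particular $h(X\vert Y)\le h_\infty(X\vert Y)+n$. The upper bound is attained when $X$ has
independent exponential coordinates and is independent of $Y$.
\end{Theorem}

\begin{proof}
The function $\varphi(t)=\Phi_{YX}(1,t)$ is convex, and $\psi(t)=\varphi(t)-nt\log t$ is concave by
Theorem~\ref{thm:main}. Both vanish at $t=1$. By \eqref{eq:dict}, their chords from $1$ to
$t=1/\alpha$ have slopes $h_\alpha(X\vert Y)$ and $h_\alpha(X\vert Y)-n\kappa(\alpha)$. This remains
true of the tangents when $\alpha=1$, because $\varphi'(1)=h(X\vert Y)$. The first slope is
nondecreasing in $t$ and the second is nonincreasing, which proves the claim for finite orders.
Dominated convergence gives $h_\beta(X\vert Y)\to h_\infty(X\vert Y)$ as $\beta\to\infty$. The case
of equality follows from the definition of $\kappa$.
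\end{proof}

\begin{Remark}
Let $X,Z$ be independent in $\R^n$ with log-concave densities $f,g$, and take $Y=X+Z$. The orders
$1$ and $\infty$ give
\[
0\le h(X)+h(Z)-h(X+Z)+\log\int\essup_xf(x)g(y-x)\d y\le n .
\]
This ties the convolution in the entropy power inequality to the sup-convolution in the
Pr\'ekopa-Leindler inequality.
\end{Remark}

\subsection{A two-sided chain rule}

The chain rule in \cite{AM20} states that $h_\alpha(X,Y)\le h_\alpha(X\vert Y)+h_0(Y)$, where
$h_0(Y)$ is the logarithm of the volume of the support of $Y$. Under log-concavity a single order
can be used throughout, and the inequality goes both ways.

\begin{Proposition}\label{prop:chain}
Let $(X,Y)\in\R^n\times\R^m$ be log-concave. For $\alpha\in(0,\infty)$,
\[
\big|h_\alpha(X,Y)-h_\alpha(X\vert Y)-h_\alpha(Y)\big|\le(n+m)\,\delta(\alpha).
\]
For $n=m\to\infty$, the constant $\delta(\alpha)$ is optimal in both directions.
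\end{Proposition}

\begin{proof}
We may assume $\alpha\ne1$. Let $t=1/\alpha$, $\Phi=\Phi_{YX}$ and
$M=(\frac{1+t}2,\frac{1+t}2)$. By convexity and Theorem~\ref{thm:main}, each of
\[
\Phi(t,t)+\Phi(1,1)-2\Phi(M),\qquad \Phi(t,1)+\Phi(1,t)-2\Phi(M)
\]
lies between $0$ and $(n+m)|t-1|\delta(t)$. Subtract them and use \eqref{eq:dict}.

For optimality, consider $\Phi_1(t_1,t_2)=(t_1+t_2)\log\frac{t_1+t_2}{2}$ and
$\Phi_2=t_1\log t_1+t_2\log t_2-\Phi_1$. Both are convex, so both satisfy the first condition of
Theorem~\ref{thm:converse} with $n_1=n_2=1$. Both vanish at $(1,1)$, so normalizing the resulting
$F_r$ to be densities changes $\Phi_{F_r}$ only by $O(\log r)$. For $\Phi_1$ the two displayed
quantities are $2|t-1|\delta(t)$ and $0$, and for $\Phi_2$ they are interchanged.
\end{proof}

\section{Comparison of $\alpha$-mutual informations}\label{sec:mi}

We start with the information density $\imath(X;Y)=\imath(X)+\imath(Y)-\imath(X,Y)$, whose mean is
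Shannon's mutual information $I=I(X;Y)$.

\begin{Proposition}\label{prop:density}
If $(X,Y)\in\R^n\times\R^m$ is log-concave, then $\Var\imath(X;Y)\le 4nm/(n+m)$. This is optimal when $n=m$.
\end{Proposition}

\begin{proof}
With $\theta=n/(n+m)$, write
\[
\imath(X;Y)=\big[(1-\theta)\imath(X)-\theta\,\imath(Y\vert X)\big]
+\big[\theta\,\imath(Y)-(1-\theta)\imath(X\vert Y)\big].
\]
By \eqref{eq:cov}, each bracket has variance at most $(1-\theta)^2n+\theta^2m=nm/(n+m)$. The
triangle inequality in $L^2$ gives the bound.

Let $X,Z$ be independent standard exponentials and $Y=X+\varepsilon Z$, which has density
$(e^{-y}-e^{-y/\varepsilon})/(1-\varepsilon)$. As $\varepsilon\to0$,
$\imath(X;Y)+\log\varepsilon\to X-Z$ almost surely. By Fatou's lemma and the bound just proved, the
variance tends to $2$. Independent copies give the case $n=m>1$.
\end{proof}

Let $D_\alpha$ denote R\'enyi divergence. We follow the notation of \cite{AM20}.

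\begin{Definition}
The Lapidoth-Pfister \cite{LP19}, Augustin-Csisz\'ar and Sibson mutual informations are
\[
J_\alpha=\inf_{\mu,\nu}D_\alpha(\prob_{X,Y}\Vert\mu\otimes\nu),\quad
K_\alpha^{X\leadsto Y}=\inf_\nu\E D_\alpha(\prob_{Y\vert X}\Vert\nu),\quad
I_\alpha^{X\leadsto Y}=\inf_\nu D_\alpha(\prob_{X,Y}\Vert\prob_X\otimes\nu),
\]
where $\mu$ and $\nu$ range over probability measures.
\end{Definition}

All three are nondecreasing in $\alpha$ and equal $I$ at $\alpha=1$. Combined with
\cite[Section 5]{AM20} and \cite{Csi95}, this gives
\begin{equation}\label{eq:sandwich}
J_\alpha\le I_\alpha^{X\leadsto Y}\le K_\alpha^{X\leadsto Y}\le I\quad(\alpha\le1),\qquad
I\le K_\alpha^{X\leadsto Y}\le J_\alpha\le I_\alpha^{X\leadsto Y}\quad(\alpha\ge1).
\end{equation}
We now bound the lengths of these chains.

\begin{Theorem}\label{thm:mi}
Let $(X,Y)\in\R^n\times\R^m$ be log-concave. For $\frac12<\alpha<\infty$,
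\[
|J_\alpha-I|\le\Delta(\alpha):=\min\Big\{\min(n,m)\,|\log(2\alpha-1)|,\ (n+m)\,\delta(2\alpha-1)\Big\}.
\]
When $n=m$, this is optimal for every such $\alpha$.
\end{Theorem}

The first step below is a H\"older estimate of the same kind as the decomposition rules in \cite{MT20}.

\begin{proof}
Let $\alpha\ne1$, $s=1-1/\alpha\in(-1,1)$ and $\beta=2\alpha-1=\frac{1+s}{1-s}$. We also write
$\mu,\nu$ for the densities of the absolutely continuous parts of $\mu,\nu$, and we integrate over
the set where the joint density $F$ is positive. Then
$sD_\alpha(\prob_{X,Y}\Vert\mu\otimes\nu)=\log\Vert F\mu^{-s}\nu^{-s}\Vert_{L^\alpha}$.

Suppose that $\lambda\in(0,1)$ and $t,t'>0$ satisfy $\lambda t+(1-\lambda)t'=1-s$, and that
$t+s/\lambda$ and $t'+s/(1-\lambda)$ are positive. By H\"older's inequality,
\[
sD_\alpha(\prob_{X,Y}\Vert\mu\otimes\nu)\le\lambda\log\Vert F\mu^{-s/\lambda}\Vert_{L^{1/t}}
+(1-\lambda)\log\Vert F\nu^{-s/(1-\lambda)}\Vert_{L^{1/t'}} .
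\]
The first norm on the right equals $\Vert H\mu^{-s/\lambda}\Vert_{L^{1/t}}$, where
$H(x)=\Vert F(x,\cdot)\Vert_{L^{1/t}}$. If $s<0$, it is at most the $L^{1/(t+s/\lambda)}$ norm of
$H$ for every $\mu$, again by H\"older's inequality. If $s>0$, it equals that norm when $\mu$ is
proportional to $H^{1/(t+s/\lambda)}$. The same applies to $\nu$. In either case,
\begin{equation}\label{eq:J}
sJ_\alpha\le\lambda\,\Phi_{XY}\Big(t+\frac s\lambda,\,t\Big)
+(1-\lambda)\,\Phi_{YX}\Big(t'+\frac s{1-\lambda},\,t'\Big).
\end{equation}

First take $\lambda=(1-s)/2$, $t=1$ and $t'=1/\beta$. The arguments in \eqref{eq:J} are then
$(\beta,1)$ and $(1,1/\beta)$, and $\lambda(\beta-1)=(1-\lambda)(1-1/\beta)=s$. By \eqref{eq:tangent},
\[
sJ_\alpha\le s\,h(X)-s\,h(X\vert Y)+n\big[\lambda B(\beta-1)+(1-\lambda)B(1/\beta-1)\big]
=sI+ns\log\beta .
\]
By symmetry, $n$ may be replaced by $m$. Next take $\lambda=1/2$ and $t=t'=1-s$. Both arguments are
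now $(1+s,1-s)$, and \eqref{eq:tangent} gives
\[
sJ_\alpha\le sI+\frac{n+m}{2}\big(B(s)+B(-s)\big)=sI+(n+m)\,|s|\,\delta(\beta).
\]
Since $s(J_\alpha-I)\ge0$ by \eqref{eq:sandwich}, the inequality follows.

For optimality, let $P$ be the law of $(X,X+\varepsilon Z)$, where $X,Z\in\R^n$ have independent
standard exponential coordinates. Let $Q$ be the corresponding law when the coordinates of $X$ have
mean $1+s$ and those of $Z$ have mean $1-s$. Then $D(Q\Vert P)=-n\log(1-s^2)$. Under either law,
$h(X_1)\le h(X_1+\varepsilon Z_1)\le1+\log\E(X_1+\varepsilon Z_1)$, and the right side tends to
$h(X_1)$ as $\varepsilon\to0$. So the two mutual informations satisfy $I_Q-I_P\to n\log\beta$.
Jensen's inequality gives $sD_\alpha(P\Vert M)\ge sD(Q\Vert M)-D(Q\Vert P)$ for every $M$.
Optimizing over product measures $M$, we find that under $P$,
\[
s(J_\alpha-I_P)\ge s(I_Q-I_P)-D(Q\Vert P)\longrightarrow n\big(B(s)+B(-s)\big),
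\]
which matches the second bound.
\end{proof}

\begin{Corollary}\label{cor:mi}
Let $(X,Y)\in\R^n\times\R^m$ be log-concave. Then $|K_\alpha^{X\leadsto Y}-I|\le\Delta(\alpha)$ for
$\frac12<\alpha<\infty$. Moreover, $|I_\alpha^{X\leadsto Y}-I|$ is at most $\Delta(\alpha)$ for
$\frac12<\alpha\le1$, and at most $\Delta(\frac1{2-\alpha})$ for $1<\alpha<2$.
\end{Corollary}

\begin{proof}
In view of \eqref{eq:sandwich}, only the last claim needs an argument. Let $f$ be the density of $X$.
Since $\E[\mu(X)/f(X)]\le1$, H\"older's inequality gives
\[
\E\Big(\frac{F}{f\nu}\Big)^{\alpha-1}
=\E\Big[\Big(\frac{F}{\mu\nu}\Big)^{\alpha-1}\Big(\frac\mu f\Big)^{\alpha-1}\Big]
\le\Big[\E\Big(\frac{F}{\mu\nu}\Big)^{\frac{\alpha-1}{2-\alpha}}\Big]^{2-\alpha}
\]
for all $\mu,\nu$. Hence $I_\alpha^{X\leadsto Y}\le J_{1/(2-\alpha)}$.
\end{proof}

Arimoto's mutual information $h_\alpha(X)-h_\alpha(X\vert Y)$ is simpler. By
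Theorem~\ref{thm:orders}, it is within $n|\kappa(\alpha)-1|$ of $I$ for every $\alpha\in(0,\infty]$.

\begin{Remark}
The thresholds $\frac12$ for $J_\alpha$ and $2$ for $I_\alpha^{X\leadsto Y}$ cannot be moved. Let
$Y=X+\varepsilon Z$ with $X,Z$ independent and uniform on $[0,1]$. Then $I\ge\log(1/\varepsilon)$,
while the uniform measure on $[0,\varepsilon/2]\times[\varepsilon/2,\varepsilon]$ shows that
$J_\alpha\le\frac{\alpha}{1-\alpha}\log(4/\varepsilon)$ for $\alpha<1$. So $I-J_\alpha$ is unbounded
for $\alpha<\frac12$, even when $n=m=1$.

Next let $(X,Y)$ be uniform on $\{(x,y)\in\R^n\times[0,1]^n:\Vert x-y\Vert_\infty\le y_1/2\}$. The
fibre over $y$ has volume $y_1^n$, and on it $f(x)\le C_ny_1^n$. For $\alpha>1$, Sibson's identity
\cite[Theorem 1]{AM20} gives
\[
\exp\Big(\frac{\alpha-1}{\alpha}I_\alpha^{X\leadsto Y}\Big)
=\int\Big(\int F^\alpha f^{1-\alpha}\d x\Big)^{1/\alpha}\d y
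\ge c\int_0^1y_1^{n(2-\alpha)/\alpha}\d y_1
\]
with $c>0$. This is infinite when $\alpha>2$ and $n\ge\alpha/(\alpha-2)$.
\end{Remark}

\begin{Remark}
We do not know the optimal constants in Proposition~\ref{prop:density} and Theorem~\ref{thm:mi} when $n\ne m$.
\end{Remark}

\section{Linear channels and their capacities}\label{sec:cc}

\begin{Definition}
Let $\Omega\subset\R^n$ be a compact convex set with nonempty interior, $A$ an $m\times n$ matrix,
and $Z$ a log-concave vector in $\R^m$ with density $g$. The channel $W$ sends $x\in\Omega$ to the
law $W_x$ of $Ax+Z$. Its R\'enyi capacity of order $\alpha\in(0,\infty]$ is
$\mathcal C_\alpha(W)=\sup_PI_\alpha^{X\leadsto Y}(P,W)$, the supremum being over all probability
measures $P$ on $\Omega$.
\end{Definition}

This capacity equals the R\'enyi radius $\inf_\nu\sup_xD_\alpha(W_x\Vert\nu)$ \cite{Csi95, Nak19}.
For $\alpha\ge1$ it also equals the capacities defined by $K_\alpha^{X\leadsto Y}$ and by $J_\alpha$
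\cite{AM20}. Those results relate different capacities of one order, and the following relates
different orders. The inputs in the supremum need not be log-concave. We take $g$ to vanish outside
the interior of its support, which makes it lower semicontinuous.

\begin{Theorem}\label{thm:cap}
Let $W$ be as above, and let $U$ be the uniform distribution on $\Omega$. For every $\alpha\in(0,\infty]$,
\[
\mathcal C_\infty(W)-n\kappa(\alpha)\le I_\alpha^{X\leadsto Y}(U,W)\le\mathcal C_\alpha(W)
\le\mathcal C_\infty(W)=\log\int_{\R^m}\sup_{x\in\Omega}g(y-Ax)\d y .
\]
For all $n$ and $\alpha$, the supremum of $\mathcal C_\infty(W)-\mathcal C_\alpha(W)$ over such
channels is exactly $n\kappa(\alpha)$.
\end{Theorem}

\begin{proof}
Let $R$ be the logarithm on the right, and let $\nu$ have density $e^{-R}\sup_xg(y-Ax)$. Then
$W_x\le e^R\nu$ for all $x\in\Omega$, so $\mathcal C_\alpha(W)\le R$ for every $\alpha$.

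If $X\sim U$ is independent of $Z$ and $Y=AX+Z$, the pair $(X,Y)$ has the log-concave density
$1_\Omega(x)g(y-Ax)/|\Omega|$. By Sibson's identity,
$I_\alpha^{X\leadsto Y}(U,W)=\log|\Omega|-h_\alpha(X\vert Y)$. Since $g$ is lower semicontinuous and
$\Omega$ is the closure of its interior, the supremum over $x\in\Omega$ is also an essential
supremum. Thus $R=\log|\Omega|-h_\infty(X\vert Y)$, and Theorem~\ref{thm:orders} gives
\[
R-I_\alpha^{X\leadsto Y}(U,W)=h_\alpha(X\vert Y)-h_\infty(X\vert Y)\le n\kappa(\alpha).
\]
For $\alpha=\infty$ this shows that $\mathcal C_\infty(W)=R$, and the chain of inequalities follows.

For sharpness let $\alpha<\infty$, $\Omega=[0,L]^n$ and $A=\mathrm{Id}$, and let $Z$ have
independent standard exponential coordinates. Then $R=n\log(1+L)$. Put $L'=L+\sqrt L$, and let
$\nu_1$ have density $\min(1,e^{L'-y})/(1+L')$ on $(0,\infty)$. For a scalar input $x\in[0,L]$ and
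$M=L'-x\ge\sqrt L$, the order-$\alpha$ divergence of the law of $x+Z_1$ from $\nu_1$ is
\[
\log(1+L')+\frac1{\alpha-1}\log\frac{1+(\alpha-1)e^{-\alpha M}}{\alpha},
\]
read as $\log(1+L')-1+e^{-M}$ when $\alpha=1$. As $L\to\infty$ this equals
$\log L-\kappa(\alpha)+o(1)$, uniformly in $x$. Comparing with $\nu_1^{\otimes n}$, we conclude that
$\mathcal C_\alpha(W)\le R-n\kappa(\alpha)+o(1)$.
\end{proof}

In particular, the uniform input comes within $n$ nats of the Shannon capacity of $W$, and that
capacity is given to within $n$ nats by an explicit integral.

The theorem can also be read statistically. The family $\{W_x\}_{x\in\Omega}$ is a linear regression
model with $n$ parameters, $m$ observations and a known, possibly dependent, noise distribution.
Under logarithmic loss, $\mathcal C_\infty(W)$ is its minimax regret over individual sequences
\cite{Sht87}, and the radius $\mathcal C_1(W)$ is its minimax expected redundancy. For Gaussian
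noise both are studied in \cite{Mou23}.

\begin{Corollary}
For a linear regression model with known log-concave noise whose parameter set is a convex body in
$\R^n$, the minimax regret exceeds the minimax redundancy by at most $n$ nats, for every design
matrix and every number of observations. The constant $n$ is optimal.
\end{Corollary}

For regular parametric families the gap tends to $n/2$ as the sample size grows \cite{CB94, Ris96}.
For the models above, twice that limit is a bound at every sample size, with no smoothness assumed.

\end{document}
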